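\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\smax}{smax}

\title{Rank-one Matrix Sensing with Arbitrary Measurements\\ in $\wt O((mn+n^\omega)/\epsilon^2)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
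In rank-one matrix sensing, we observe $m$ values $b_i=u_i^\top A_\star u_i$ of an unknown positive definite matrix $A_\star\in\R^{n\times n}$ and look for a matrix that reproduces them. Qin, Song and Zhang reach additive error $\delta$ on every measurement in $\wt O(m^{3/2}n^2R\delta^{-1})$ time, where $R=\max_i b_i$, provided that the vectors $u_i$ are orthonormal or nearly so. We remove this assumption. For arbitrary $u_i$, we compute a positive semidefinite $A$ with $|u_i^\top Au_i-b_i|\le\epsilon b_i$ for all $i$ in $\wt O((mn+n^\omega)\epsilon^{-2})$ expected time, where $\omega$ is the matrix multiplication exponent. The bound involves no rank, norm or condition number. For constant $\epsilon$, it is the cost of reading the input and solving one dense linear system, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Matrix sensing asks for a matrix that explains a list of linear observations. When each observation is a quadratic form $u^\top A_\star u$, the task includes fitting a covariance matrix to given variances, fitting an ellipsoid to given points, and embedding points with prescribed distances.

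Qin, Song and Zhang \cite{QSZ24} studied how quickly this can be done when $A_\star$ may have full rank. Their main theorem finds $A$ with $|u_i^\top Au_i-b_i|\le\delta$ for all $i\in[m]$ in $\wt O(m^{3/2}n^2R\delta^{-1})$ time. It assumes orthonormal $u_i$, and their appendix allows unit vectors with $|u_i^\top u_j|\le 1/(10m)$. Either assumption makes the vectors linearly independent, so $m\le n$, although $A_\star$ has about $n^2/2$ degrees of freedom. As they point out, the orthonormal case also has the closed-form solution $\sum_i b_iu_iu_i^\top$. This leaves two questions:
\begin{itemize}
\item {\bf Q1. Generality:} is there a fast algorithm for arbitrary measurement vectors?
\item {\bf Q2. Speed:} can it run in time close to the input size $mn$?
\end{itemize}
We answer both for the following stronger formulation.

\begin{problem}[Matrix sensing with relative error]\label{prob:main}
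We are given $\epsilon\in(0,1)$, vectors $u_1,\dots,u_m\in\R^n$ and numbers $b_1,\dots,b_m>0$ such that $b_i=u_i^\top A_\star u_i$ for an unknown $A_\star\succeq0$. Find $A\succeq0$ with
\begin{align}\label{eq:goal}
|u_i^\top Au_i-b_i|\le\epsilon\, b_i\qquad\forall i\in[m].
\end{align}
\end{problem}

Three comments on Problem~\ref{prob:main} are in order. First, $\epsilon=\delta/R$ gives the additive guarantee of \cite{QSZ24}. Second, the output must be positive semidefinite, so the problem is a semidefinite program and cannot be treated as a linear system. Third, the case $m=n$, $\epsilon=1/2$ is already as hard as solving a dense linear system (Lemma~\ref{lem:hard}).

Our contributions are these:
\begin{itemize}
\item We design a potential function under which $\wt O(\epsilon^{-2})$ iterations suffice for any measurement vectors.
\item We show how to shrink a Gaussian sample so that all its measurements are logarithmically bounded, and how to charge the resulting error to the potential.
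\item We implement an iteration in $\wt O(mn+n^\omega)$ time, without ever evaluating all $m$ quadratic forms of the current iterate exactly.
\end{itemize}

On the technical side, we run matrix multiplicative weights relative to a metric that grows along badly fitted measurements. A $\cosh$ penalty, like the potential of \cite{QSZ24}, is applied to one Gaussian sample per iteration. Gaussian integration by parts shows that the Hessian of this penalty is a good update direction for the whole matrix. The result is the following.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Problem~\ref{prob:main} can be solved in $\wt O((mn+n^\omega)\epsilon^{-2})$ expected time. The output has rank $\wt O(\epsilon^{-2})$, and the measurements may carry relative noise of order $\epsilon/\log^2(2m/\epsilon)$.
\end{theorem}

The dependence on the accuracy is quadratic here and linear in \cite{QSZ24}. If we switch to exact elimination at very high accuracy, we improve their bound for all values of the parameters. After the switch the output may be indefinite, which their formulation allows.

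\begin{corollary}\label{cor:additive}
Let the data be as in Problem~\ref{prob:main}, and put $R=\max_ib_i$ and $d=\min\{m,n\}$. For every $\delta>0$, the nonzero entries of a matrix $A$ with $|u_i^\top Au_i-b_i|\le\delta$ for all $i$ can be computed in expected time
\begin{align*}
\wt O(mn+m^{3/2}d^{\,\omega-3/2}R\delta^{-1})\le\wt O(mn+m^{3/2}n^{0.88}R\delta^{-1}).
\end{align*}
\end{corollary}

\section{Related Work}

\paragraph{Linear programming.}
The $\cosh$ potential of \cite{QSZ24} comes from the solver of \cite{CLS19}. Tall dense linear programs can be solved in $\wt O(mn+n^{2.5})$ time \cite{BLSS20,BLL21}. From these two papers we borrow the tracking of a slowly changing vector by sketches, and the use of rejection sampling to keep the iterates independent of the sketches. Jiang, Kyng and Z\"ocklein \cite{JKZ26} solve linear programs with $n$ variables in $n^{\omega+o(1)}$ time by alternating a matrix inversion with many cheap coordinate steps. Our inner solver divides its work in a similar way.

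\paragraph{Semi-definite programming.}
Problem~\ref{prob:main} can be given to an interior point method \cite{NN94,JKL20,HJS22,SZ26}. For rank-one constraints and $n\le m\le n^2$, a Newton step of the classical method takes $\wt O(m^\omega)$ time. Table~\ref{tab:compare} lists the resulting bounds. For constant $\epsilon$, we improve them from $n^{\omega+1/2}$ to $n^\omega$ at $m=\Theta(n)$, and from about $n^{4.5}$ to $n^3$ at $m=\Theta(n^2)$. They depend only logarithmically on $1/\epsilon$, so they remain faster when $\epsilon$ is small enough.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Method & Vectors $u_i$ & $A\succeq0$ ensured & Time\\ \hline
\cite{QSZ24} & nearly orthonormal & no & $m^{3/2}n^2R\delta^{-1}$\\
Elimination & arbitrary & no & $m\min\{m,n^2\}^{\omega-1}$\\
\cite{NN94}, $m\le n^2$ & arbitrary & yes & $\sqrt n\,m^\omega$\\
\cite[Theorem 1.3]{SZ26} & arbitrary & yes & $mn^2+\min\{m,n^2\}\,n^{5/2+o(1)}$\\
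Theorem~\ref{thm:main} & arbitrary & yes & $(mn+n^\omega)\epsilon^{-2}$\\ \hline
\end{tabular}
\caption{Running times up to logarithmic factors. The three middle rows assume $m\ge n$.}
\label{tab:compare}
\end{table}

Solvers based on matrix multiplicative weights \cite{TRW05,AK07,CDST19} depend polynomially on a width parameter. For Problem~\ref{prob:main}, the width can be of order $n$ even after the best change of basis. Width-independent algorithms with polylogarithmically many iterations are known for pure packing programs \cite{PTZ12,ALO16}, but our constraints are two-sided. The bound announced for mixed programs in \cite{JLL20} has been withdrawn. The packing and covering algorithms of \cite{EM18} use about $n/\epsilon^2$ iterations. We know of no earlier algorithm for Problem~\ref{prob:main} that runs in $\wt O(mn+n^\omega)$ time, even for $\epsilon=1/2$.

\paragraph{Matrix sensing.}
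Most work on rank-one measurements recovers a low-rank matrix from random vectors \cite{ZJD15,CZ15,KRT17}. Like \cite{QSZ24}, which is the closest work to ours, we fit given measurements and assume nothing about the rank. We do not claim that $A$ is close to $A_\star$, since arbitrary measurements need not determine $A_\star$.

\section{Preliminary}

\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$, $\langle A,B\rangle=\tr[A^\top B]$ and $\|x\|_H^2=x^\top Hx$. The spectral norm is $\|\cdot\|$. For a matrix $V\in\R^{m\times n}$ with rows $v_i^\top$ and a vector $y\in\R^m$, let
\begin{align*}
C(y):=\sum_{i=1}^m y_iv_iv_i^\top .
\end{align*}
The notation $\wt O$ hides powers of the logarithms of $m$, $n$, the inverse accuracy and the inverse failure probability. We let $\omega\in[2,2.38]$ be any constant such that $n\times n$ matrices can be multiplied in $\wt O(n^\omega)$ time. Inversion and Cholesky factorization then cost $\wt O(n^\omega)$ as well.

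As in \cite{QSZ24}, time means the number of operations on real numbers. Arithmetic, square roots, $\exp$, $\log$, and uniform or Gaussian samples have unit cost. A Poisson variable with value $k$ can then be drawn in $O(1+k)$ time. We do not study bit complexity.

\subsection{Matrix exponentials and probability}

\begin{fact}\label{fact:matrix}
Let $S$ and $Y$ be symmetric matrices.
\begin{enumerate}
\item The map $S\mapsto\tr[e^S]$ is monotone for $\preceq$, and $\tr[e^{S+Y}]\le\langle e^S,e^Y\rangle$ (Golden--Thompson).
\item If $Y$ is random, then $\E\tr[e^{S+Y}]\le\tr[\exp(S+\log\E e^Y)]$ (a consequence of Lieb's theorem; see \cite[Corollary 3.3]{Tro12}).
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:prob}
The following statements hold.
\begin{enumerate}
\item If $g\sim N(0,A)$ and $F:\R^n\to\R^n$ has a continuous and bounded Jacobian $DF$, then $\E\langle g,F(g)\rangle=\E\langle A,DF(g)\rangle$ \cite{Ste81}.
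\item If $\psi\sim N(0,I_k)$ and $\theta\in(0,1)$, then $\Pr[\,|\|\psi\|_2^2/k-1|>\theta\,]\le2e^{-k\theta^2/8}$.
\item A nonnegative supermartingale that starts at $Y_1$ ever reaches $\theta>0$ with probability at most $Y_1/\theta$ (Ville's inequality).
\end{enumerate}
\end{fact}

The next lemma follows Tropp's method for matrix tail bounds \cite{Tro12}. All lemmas of this section are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Poisson sampling]\label{lem:poisson}
Let $S$ be symmetric, and let $\|v_i\|_2^2\le\kappa$, $y_i\ge0$ and $\theta_i\in\R$. If $\xi_i\sim\Poi(\kappa y_i)$ are independent, then
\begin{align*}
\E\tr\Big[\exp\Big(S+\frac1\kappa\sum_i\theta_i\xi_iv_iv_i^\top\Big)\Big]
\le\tr\Big[\exp\Big(S+\sum_iy_i(e^{\theta_i}-1)v_iv_i^\top\Big)\Big].
\end{align*}
\end{lemma}

\subsection{Sketching and rounding}

\begin{fact}\label{fact:sketch}
Each of the following holds with probability at least $1-\zeta$.
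\begin{enumerate}
\item \cite{CKL13} A maximal set of independent columns of an $m\times n$ matrix can be found in $\wt O(mn+\min\{m,n\}^\omega)$ time.
\item \cite{DMMW12,Woo14} Let $V\in\R^{m\times n}$ have rank $n$. In $\wt O(mn+n^\omega)$ time we can find $H$ with $H\preceq V^\top V\preceq2H$, and overestimate every leverage score $v_i^\top(V^\top V)^{-1}v_i$ within a factor of $2$.
\item \cite{AC09} Let $k'\in[k,2k)$ be a power of two. The randomized Hadamard transform $\cW:\R^k\to\R^{k'}$, which is always a linear isometry and can be applied in $O(k\log 2k)$ time, satisfies $\|\cW y\|_\infty^2\le2\log(2k'/\zeta)\|y\|_2^2/k'$ for a fixed $y$.
\item \cite{CCF04} For $k\le m$, the count sketch is a random matrix $\Sigma_k$ with $m$ columns, $O(k\log(2m/\zeta))$ rows and $O(\log(2m/\zeta))$ nonzeros per column. For a fixed $y$, we can compute from $\Sigma_ky$, in $\wt O(m)$ time, a vector $\wh y$ with $\|\wh y-y\|_\infty\le\|y\|_2/\sqrt k$.
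\end{enumerate}
\end{fact}

The following two consequences are essentially known, from \cite{CCLY19} and \cite{BLSS20} respectively.

\begin{lemma}[Rounding]\label{lem:round}
Let $V\in\R^{m\times n}$ have rank $n$. In $\wt O(mn+n^\omega)$ time we can find, with probability $0.99$, a probability vector $\pi$ and a matrix $H_1\succ0$ such that $H_1\preceq C(\pi)\preceq2H_1$ and
\begin{align*}
\pi_i\ge1/(2m),\qquad v_i^\top H_1^{-1}v_i\le16n\qquad\forall i\in[m].
\end{align*}
\end{lemma}

\begin{lemma}[Approximate products]\label{lem:product}
Let $B\in\R^{m\times n}$ with $m\ge n$. After randomized preprocessing in $\wt O(mn)$ time, a deterministic query procedure has the following property. For each fixed $x$ and $\theta>0$, with probability $1-\zeta$ it returns $\wh y$ with $\|\wh y-Bx\|_\infty\le\theta$ in $\wt O(m+n\|Bx\|_2^2/\theta^2)$ time.
\end{lemma}

\section{Technique Overview}

Put $v_i=u_i/\sqrt{b_i}$, so that every target value equals $1$. We first describe the outer iteration and then the subroutine it calls.

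\paragraph{A growing metric.}
We keep a weight $w_i$ on each measurement and raise it when that measurement is badly fitted, as in Clarkson's reweighting \cite{Cla95} and in \cite{SW16}. The iterate $A$ is a matrix exponential \cite{TRW05,AK07}, taken relative to a metric $H$ that dominates $C(w)$ up to a constant. In this metric $A_\star$ has trace $O(\|w\|_1)$ and the gradient has bounded norm, so a constant step size is safe. Raising the weights costs only a logarithmic multiple of the added weight in potential. If they are raised slowly, the gradient step pays for this. The total weight then stays below $2$, and each measurement accumulates only polylogarithmic loss.

\paragraph{Truncated samples.}
This does not yet allow us to average the iterates. In one of its few bad rounds, $v_i^\top Av_i$ may be of order $n$. We therefore draw $g\sim N(0,A)$, move it to a nearby point $x$ whose measurements are all logarithmically bounded, and average the matrices $xx^\top$. Rank-one samples of a matrix exponential were used in \cite{CDST19}; the difference here is the move from $g$ to $x$.

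The point $x$ is the proximal point of a $\cosh$ penalty $\Phi$. When $x$ is far from $g$, we want to make progress by subtracting $\nabla^2\Phi(x)$ from the exponent. This Hessian depends on the sample, so it is not obvious that it helps for $A$ as a whole. Gaussian integration by parts shows that it does: the expected progress is at least a constant times $\E\|g-x\|_H^2$, up to a negligible term.

\paragraph{Computing the truncation.}
A box-constrained Newton method \cite{CMTV17,ALOW17} reduces the proximal problem to polylogarithmically many $\ell_\infty$ regressions. As in iterative refinement \cite{AKPS19}, constant-factor solutions suffice. We obtain them with a stochastic primal-dual method in the style of \cite{GK95,CHW12}. It works in a well-rounded basis, but never transforms all $m$ vectors into that basis.

\section{Multiplicative weights with truncated samples}\label{sec:main}

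This section proves our main theorem, using the subroutine of Section~\ref{sec:truncate}.

\begin{theorem}[Matrix sensing with arbitrary measurements]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\epsilon\in(0,1)$ and $T=\lceil c_0\epsilon^{-2}\log^4(2m/\epsilon)\rceil$. Let $u_i\in\R^n$ and $b_i>0$, and suppose that some $A_\star\succeq0$ satisfies
\begin{align*}
|u_i^\top A_\star u_i-b_i|\le b_i/\sqrt T\qquad\forall i\in[m].
\end{align*}
Then a randomized algorithm outputs $X\in\R^{n\times T}$ such that $A=XX^\top$ satisfies Eq.~\eqref{eq:goal}. With $d=\min\{m,n\}$, at most $d$ rows of $X$ are nonzero, and they are computed in expected time
\begin{align*}
\wt O(mn+(md+d^\omega)\epsilon^{-2}).
\end{align*}
\end{theorem}

The nonzero block of $A$ can be formed within the same time. Section~\ref{sec:alg} gives the algorithm and the cost of an iteration. Sections~\ref{sec:one}--\ref{sec:many} prove convergence.

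\subsection{Algorithm}\label{sec:alg}

Let $V$ have rows $v_i^\top=u_i^\top/\sqrt{b_i}$. By Fact~\ref{fact:sketch} we can find a submatrix $V'$ formed by a maximal set of independent columns. Then $V=V'Y$ for some $Y$, and $YA_\star Y^\top$ has the same measurements under $V'$ as $A_\star$ has under $V$. A solution for $V'$, padded with zeros, is a solution for $V$. So from now on $V$ has rank $n\le m$. We set
\begin{align*}
L=\log(10^4mT),\quad \nu=T^{-1/2},\quad \kappa=16n,\quad \alpha=10^{-3},\quad \beta=\frac{10^{-7}}{L},\quad \tau=\frac{10^{-6}}{mT}.
\end{align*}
For large $c_0$ we have $T\ge100$, $T>8L$ and $L\ge13$. The numbers $a_i:=v_i^\top A_\star v_i$ satisfy $|a_i-1|\le\nu\le0.1$.

\paragraph{The iterate.}
The algorithm maintains a metric $H\succ0$ and a symmetric matrix $M$. Factor $H=GG^\top$ and define
\begin{align*}
S=G^{-1}MG^{-\top},\qquad A^\circ=G^{-\top}e^SG^{-1},\qquad Z=G^{-\top}(I+S/K)^{K/2},\qquad A=ZZ^\top,
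\end{align*}
where $K$ is the least power of two with $K\ge2(1+\|S\|_F^2)/\nu$. We compute $Z$ by repeated squaring. Since $e^z(1-z^2/K)\le(1+z/K)^K\le e^z$ for $|z|\le K$, we have
\begin{align}\label{eq:exp}
0\prec A\preceq A^\circ\preceq(1+\nu)A.
\end{align}
Let $q_i:=v_i^\top Av_i$, and let $s_i$ be $1-q_i$ clipped to $[-1,1]$.

\paragraph{The truncation.}
For $g\in\R^n$ define
\begin{align}\label{eq:prox}
\Phi(x):=\tau\sum_{i=1}^m\cosh(v_i^\top x),\qquad F(x):=\frac12\|x-g\|_H^2+\Phi(x),\qquad x^*:=\arg\min_xF(x).
\end{align}
The procedure \textsc{Truncate} of Theorem~\ref{thm:truncate} returns, with probability $1-e^{-L}$, a point $x$ with
\begin{align}\label{eq:accurate}
\|x-x^*\|_H^2\le1/(\kappa T).
\end{align}

\begin{algorithm}[ht]
\caption{Matrix Sensing with Truncated Samples. Every draw uses fresh randomness.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Sensing}{$V,T$}\Comment{Theorem~\ref{thm:main}}
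\State Compute $\pi,H_1$ by Lemma~\ref{lem:round}; $w\gets\pi$, $h\gets0$, $H\gets H_1$, $M\gets-LH_1$
\For{$t=1\to T$}
\State Compute $Z$ and draw $g\sim N(0,A)$
\State $x_t\gets\textsc{Truncate}(H,g)$
\State Draw $\xi_i\sim\Poi(\kappa w_i)$ and $\xi_i'\sim\Poi(\kappa\tau\cosh(v_i^\top x_t))$ for $i\in[m]$
\State $M\gets M+\kappa^{-1}\sum_i(\alpha s_i\xi_i-\xi_i')v_iv_i^\top$\label{ln:step}\Comment{$s_i$ is needed only if $\xi_i>0$}
\State Draw $j\in[T]$ uniformly; $\gamma\gets\sqrt{j/T}$, $k\gets\lceil512L/\gamma^2\rceil$
\State Draw $g_1',\dots,g_k'\sim N(0,A)$; $\wh q_i\gets\frac1k\sum_{l=1}^k(v_i^\top g_l')^2$ for $i\in[m]$
\State $f_i\gets1$ if $|\wh q_i-1|\ge\gamma/2$ or $|v_i^\top(g-x_t)|\ge\gamma$, and $f_i\gets0$ otherwise
\State $\Delta w_i\gets\beta f_iw_i$; draw $\xi''_i\sim\Poi(\kappa L\,\Delta w_i)$; $\Delta h_i\gets\xi''_i/(\kappa L)$
\State $w\gets w+\Delta w$, $h\gets h+\Delta h$, $H\gets H+C(\Delta h)$, $M\gets M-L\,C(\Delta h)$\label{ln:grow}
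\EndFor
\State\Return $X=T^{-1/2}[x_1,\dots,x_T]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Throughout Algorithm~\ref{alg:main} we have $H=H_1+C(h)\succeq H_1$, and so $v_i^\top H^{-1}v_i\le\kappa$. Let $N_t:=\sum_i(\xi_i+\xi_i'+\xi_i'')$ be the total Poisson count of iteration $t$.

\begin{lemma}[Cost-per-iteration]\label{lem:cost}
If $\|g\|_H$ and $\sum_{t'<t}N_{t'}$ are at most $\poly(mT)$, then iteration $t$ takes $\wt O(kmn+n^\omega+N_tn^{\omega-1})$ time.
\end{lemma}
\begin{proof}
Each unit of Poisson count changes $M$ by a matrix between $-H_1$ and $H_1$. Hence $\|S\|\le L+\sum_{t'<t}N_{t'}$, and $Z$ costs $\wt O(n^\omega)$. \textsc{Truncate} costs $\wt O(mn+n^\omega)$, and the estimates $\wh q_i$ cost $O(kmn)$. The required $s_i$ and the updates of $M$ and $H$ involve at most $N_t$ rows of $V$. In blocks of $n$ rows, they cost $\wt O((N_t+n)n^{\omega-1})$.
\end{proof}

\subsection{Analysis of One Iteration}\label{sec:one}

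We analyze the \emph{ideal run}, in which the output of \textsc{Truncate} is replaced by $x^*$ whenever Eq.~\eqref{eq:accurate} fails. It agrees with the actual run except with probability $Te^{-L}$. We also assume that the preprocessing has succeeded. Define
\begin{align*}
\Psi(H,M):=&~\tr[e^S],\\
\Gamma(H,M):=&~\Psi(H,M)-\langle M,A_\star\rangle,\\
\Lambda:=&~\max\{\Gamma(H,M),0\}+100L\,(\|w\|_1-1+\|h\|_1).
\end{align*}
Since $\|w\|_1\ge1$, both terms of $\Lambda$ are nonnegative. On these quantities and on $w,h,H$, a subscript $t$ denotes the value at the start of iteration $t$. The \emph{loss} of measurement $i$ in an iteration with sample $g$ and truncation $x$ is
\begin{align*}
\ell_i:=\min\big\{1,\ \max\{(q_i-1)^2,\ (v_i^\top(g-x))^2\}\big\}.
\end{align*}

\begin{lemma}[Expected progress on the potential]\label{lem:progress}
Suppose that at the start of iteration $t$ we have
\begin{align}\label{eq:regular}
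\|w\|_1\le2,\qquad\|h\|_1\le1,\qquad C(w)\preceq4H.
\end{align}
Then, conditioned on the past, $\E[\Lambda_{t+1}]\le\Lambda_t+4/T$.
\end{lemma}
\begin{proof}
Write $x=x_t$, $\wt v_i=G^{-1}v_i$ and $\wt C(y)=G^{-1}C(y)G^{-\top}$. Let $y_i=\tau\cosh(v_i^\top x)$ and $y_i^*=\tau\cosh(v_i^\top x^*)$. Eq.~\eqref{eq:accurate} gives $|v_i^\top(x-x^*)|\le0.1$, so $e^{-0.1}y^*_i\le y_i\le e^{0.1}y_i^*$. Define
\begin{align*}
P:=\sum_iw_i(e^{\alpha s_i}-1)\wt v_i\wt v_i^\top,\qquad Q:=\wt C(y^*)\,(I+\wt C(y^*))^{-1}.
\end{align*}
Then $\|P\|\le8\alpha$ by Eq.~\eqref{eq:regular}. Also $0\preceq Q\preceq I$ and $Q\preceq\wt C(y^*)$.

Let $M'$ be the value of $M$ after Line~\ref{ln:step}. We have
\begin{align*}
\E[\Psi(H,M')\mid g,x]\le&~\tr[\exp(S+P-(1-1/e)\wt C(y))]\\
\le&~\tr[\exp(S+P-Q/4)]\\
\le&~\langle e^S,\ I+P-Q/4+(P-Q/4)^2\rangle\\
\le&~\Psi(H,M)+\langle e^S,P+2P^2\rangle-\tfrac18\langle e^S,Q\rangle,
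\end{align*}
where the first step is Lemma~\ref{lem:poisson}, the second is monotonicity, the third uses Golden--Thompson and $e^Y\preceq I+Y+Y^2$ for $\|Y\|\le1$, and the last uses $(P-Q/4)^2\preceq2P^2+Q/8$.

Moreover $\E[\langle M'-M,A_\star\rangle\mid g,x]=\sum_i(\alpha s_iw_i-y_i)a_i$, and $\sum_iy_ia_i\le\frac32\Phi(x^*)$. It follows that $\E[\Gamma(H,M')]-\Gamma(H,M)\le D_1+D_2$, where
\begin{align}\label{eq:D}
D_1:=\langle e^S,P+2P^2\rangle-\alpha\sum_iw_is_ia_i,\qquad
D_2:=\E\big[\tfrac32\Phi(x^*)-\tfrac18\langle e^S,Q\rangle\big].
\end{align}
Put $\mathcal L:=\E\sum_iw_i\ell_i$. By Eqs.~\eqref{eq:regular} and \eqref{eq:accurate},
\begin{align*}
\mathcal L\le\sum_iw_is_i^2+4\E\|g-x\|_H^2\le\sum_iw_is_i^2+8\E\|g-x^*\|_H^2+1/T.
\end{align*}
Together with Claims~\ref{cla:fit} and \ref{cla:cut} and the inequality $4\alpha\le1/8$, this gives
\begin{align}\label{eq:half}
\E[\Gamma(H,M')]\le\Gamma(H,M)-\tfrac\alpha2\mathcal L+2/T.
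\end{align}

By Claim~\ref{cla:potential}, both $\Gamma(H,M)$ and $\Gamma(H,M')$ are nonnegative. By the same claim, Line~\ref{ln:grow} raises $\Gamma$, and hence $\max\{\Gamma,0\}$, by at most $ne^{-L}+1.1L\|\Delta h\|_1$. By Claim~\ref{cla:flag},
\begin{align*}
\E\|\Delta h\|_1=\E\|\Delta w\|_1\le\beta(16\mathcal L+2/T).
\end{align*}
Adding these bounds to Eq.~\eqref{eq:half}, we get
\begin{align*}
\E[\Lambda_{t+1}]-\Lambda_t\le-\tfrac\alpha2\mathcal L+3/T+202L\beta\,(16\mathcal L+2/T)\le4/T,
\end{align*}
where the last step uses $L\beta=10^{-7}$ and $\alpha=10^{-3}$.
\end{proof}

\subsection{Technical Claims}

\begin{claim}\label{cla:potential}
For every symmetric $M$ and every $Y\succeq0$, we have $\Psi(H+Y,M-LY)\le\Psi(H,M)+ne^{-L}$. If $\|h\|_1\le1$, then also $\Gamma(H,M)\ge\Psi(H,M)/6$.
\end{claim}
\begin{proof}
The eigenvalues $\lambda_j$ of $S$ are the min-max values of the quotient $z^\top Mz/z^\top Hz$. For $z\ne0$,
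\begin{align*}
\frac{z^\top Mz-L\,z^\top Yz}{z^\top Hz+z^\top Yz}\le\max\Big\{\frac{z^\top Mz}{z^\top Hz},\,-L\Big\}.
\end{align*}
By the Courant--Fischer theorem, the new $j$-th eigenvalue is at most $\max\{\lambda_j,-L\}$. This proves the first part.

For the second part, $\langle H,A_\star\rangle\le\langle C(\pi+h),A_\star\rangle\le2.2$ and $M\preceq(\log\Psi)H\preceq(\Psi/e)H$. Hence $\langle M,A_\star\rangle\le2.2\Psi/e\le5\Psi/6$.
\end{proof}

\begin{claim}\label{cla:fit}
For $D_1$ in Eq.~\eqref{eq:D}, we have $D_1\le-\frac\alpha2\sum_iw_is_i^2+8\alpha/T$.
\end{claim}
\begin{proof}
Write $P=Y^\top DY$, where $Y$ has rows $\sqrt{w_i}\,\wt v_i^\top$ and $D=\diag(e^{\alpha s_i}-1)$. Since $\|Y\|^2\le4$, we have $P^2\preceq4Y^\top D^2Y$. Also $D_{ii}\le\alpha s_i+\alpha^2s_i^2$ and $|D_{ii}|\le2\alpha|s_i|$. With $q_i^\circ:=v_i^\top A^\circ v_i=\wt v_i^\top e^S\wt v_i$, this yields
\begin{align*}
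D_1\le\alpha\sum_iw_i\big(s_i(q_i^\circ-a_i)+33\alpha s_i^2q_i^\circ\big).
\end{align*}
Let $r_i:=s_i(1-q_i)=|s_i||q_i-1|\ge s_i^2$. By Eq.~\eqref{eq:exp} and $q_i\le1+|q_i-1|$,
\begin{align*}
s_i(q_i^\circ-a_i)\le&~-r_i+\nu|s_i|(q_i+1)\le-r_i+\nu r_i+2\nu|s_i|\le-0.65r_i+4\nu^2,\\
s_i^2q_i^\circ\le&~1.1\,s_i^2(1+|q_i-1|)\le2.2r_i,
\end{align*}
where we used $2\nu|s_i|\le s_i^2/4+4\nu^2$. So the $i$-th bracket is at most $-s_i^2/2+4/T$. Now use $\|w\|_1\le2$.
\end{proof}

\begin{claim}\label{cla:cut}
For $D_2$ in Eq.~\eqref{eq:D}, we have $D_2\le-\frac18\E\|g-x^*\|_H^2+1/T$.
\end{claim}
\begin{proof}
The minimizer satisfies $H(g-x^*)=\nabla\Phi(x^*)$, and $\nabla^2\Phi(x^*)=C(y^*)$. By the implicit function theorem, $x^*$ is a smooth function of $g$ with Jacobian $(H+C(y^*))^{-1}H$. So the map $g\mapsto H(g-x^*)$ has Jacobian
\begin{align*}
C(y^*)(H+C(y^*))^{-1}H=GQG^\top,
\end{align*}
which lies between $0$ and $H$. Therefore
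\begin{align*}
\E\langle e^S,Q\rangle=&~\E\langle A^\circ,GQG^\top\rangle\\
\ge&~\E\langle A,GQG^\top\rangle\\
=&~\E\langle g,H(g-x^*)\rangle\\
=&~\E\big[\|g-x^*\|_H^2+\langle x^*,\nabla\Phi(x^*)\rangle\big],
\end{align*}
where the second step is Eq.~\eqref{eq:exp}, the third is Part 1 of Fact~\ref{fact:prob}, and the last splits $g=(g-x^*)+x^*$. With $z_i=v_i^\top x^*$ we obtain
\begin{align*}
D_2\le-\tfrac18\E\|g-x^*\|_H^2+\tau\E\sum_i\big(\tfrac32\cosh z_i-\tfrac18z_i\sinh z_i\big).
\end{align*}
A summand is negative if $|z_i|\ge13$, and is at most $\frac32\cosh13<10^6$ otherwise. Finally, $10^6\tau m=1/T$.
\end{proof}

\begin{claim}\label{cla:flag}
Conditioned on the past and on $(g,x)$, we have $\ell_i-2/T\le\Pr[f_i=1]\le16\ell_i+1/T$.
\end{claim}
\begin{proof}
By Part 2 of Fact~\ref{fact:prob}, $|\wh q_i-q_i|\le\gamma q_i/8$ except with probability $2e^{-L}\le1/T$. Suppose this holds.

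If $\gamma^2\le\ell_i$, then $|v_i^\top(g-x)|\ge\gamma$ or $|q_i-1|\ge\gamma$. In the second case $|\wh q_i-1|\ge3\gamma/4$. So $f_i=1$ in both cases.

If $\gamma^2>16\ell_i$, then $|v_i^\top(g-x)|$ and $|q_i-1|$ are both below $\gamma/4$. Then $|\wh q_i-1|\le\gamma/4+5\gamma/32<\gamma/2$, so $f_i=0$.

The claim follows because $\Pr[\gamma^2\le\ell_i]\ge\ell_i-1/T$ and $\Pr[\gamma^2\le16\ell_i]\le16\ell_i$.
\end{proof}

\subsection{Convergence for multiple iterations}\label{sec:many}

\begin{lemma}[The invariants persist]\label{lem:invariant}
With probability at least $0.97$, Eq.~\eqref{eq:regular} and $\Psi_t\le600L$ hold for all $t\le T+1$ in the ideal run.
\end{lemma}
\begin{proof}
In coordinates where $H_1=I$, consider
\begin{align*}
Y_t:=\tr\big[\exp\big(\tfrac L2C(w_t-\pi)-L\,C(h_t)\big)\big].
\end{align*}
Condition on $\Delta w$ and apply Lemma~\ref{lem:poisson} with $y=L\Delta w$ and $\theta_i=-1$. Since $1-1/e\ge1/2$, the sequence $Y_t$ is a supermartingale, and $Y_1=n$. With probability at least $1-ne^{-L}$ it stays below $e^L$. In that case $\frac12C(w_t-\pi)\preceq H_1+C(h_t)=H_t$, so $C(w_t)\preceq4H_t$ for all $t$.

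Stop the run at the first $t$ with $\Lambda_t\ge100L$ or $C(w_t)\not\preceq4H_t$. Before that time Eq.~\eqref{eq:regular} holds. By Lemma~\ref{lem:progress}, the stopped sequence $\Lambda_t+4(T+1-t)/T$ is a nonnegative supermartingale. It starts below $ne^{-L}+1.1L+4\le2L$, so it reaches $100L$ with probability at most $0.02$.

Outside these two failure events the run is never stopped, and Claim~\ref{cla:potential} gives $\Psi_t\le6\Lambda_t\le600L$.
\end{proof}

\begin{lemma}[Convergence]\label{lem:converge}
With probability at least $0.96$, the ideal run satisfies the conclusion of Lemma~\ref{lem:invariant}, every sample has $\|g\|_H^2\le2400L^2$, and
\begin{align*}
\big|\,\|X^\top v_i\|_2-1\,\big|=O(L^2/\sqrt T)\qquad\forall i\in[m].
\end{align*}
\end{lemma}
\begin{proof}
Write $g_t,q_{t,i},\ell_{t,i},f_{t,i}$ for the values in iteration $t$. We work on the event of Lemma~\ref{lem:invariant}. The further failure probabilities below sum to at most $10mTe^{-L}=10^{-3}$.

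{\bf Part 1: the losses are small.} Let $p_{t,i}$ be the conditional probability in Claim~\ref{cla:flag}. The conditional mean of $e^{-f_{t,i}}$ is at most $e^{-p_{t,i}/2}$, so $\exp(\sum_t(p_{t,i}/2-f_{t,i}))$ has mean at most $1$. Thus, except with probability $e^{-L}$,
\begin{align*}
\sum_t\ell_{t,i}\le2+\sum_tp_{t,i}\le2+2L+2\sum_tf_{t,i}.
\end{align*}
The weight $w_i$ starts at $1/(2m)$ or more, ends at $2$ or less, and is multiplied by $1+\beta$ whenever $f_{t,i}=1$. So $\sum_tf_{t,i}\le\log(4m)/\log(1+\beta)$, and
\begin{align}\label{eq:loss}
\sum_t\ell_{t,i}=O(L^2).
\end{align}

{\bf Part 2: the truncated samples are bounded.} Given the past, $\|g_t\|_{H_t}^2$ is a sum of squared standard Gaussians with nonnegative coefficients of total at most $\Psi_t$. When $\Psi_t\le600L$, Jensen's inequality gives $\E\exp(\|g_t\|_{H_t}^2/(2400L))\le\sqrt2$. So $\|g_t\|_{H_t}^2\le2400L^2$ except with probability $\sqrt2e^{-L}$. Then $\Phi(x^*)\le F(0)=O(L^2)$, and Eq.~\eqref{eq:accurate} gives
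\begin{align}\label{eq:bounded}
\Phi(x_t)=O(L^2),\qquad\|Vx_t\|_\infty\le\log(2\Phi(x_t)/\tau)=O(L).
\end{align}

{\bf Part 3: comparison with Gaussians.} Fix $i$ and let $\psi_t:=v_i^\top g_t/\sqrt{q_{t,i}}$. Each $\psi_t$ is a standard Gaussian given the past, so $\psi\sim N(0,I_T)$. Except with probability $2(T+1)e^{-L}$, we have $\|\psi\|_\infty\le\sqrt{2L}$ and $|\|\psi\|_2-\sqrt T|\le\sqrt{8L}$.

If $\ell_{t,i}<1$, then
\begin{align*}
|v_i^\top x_t-\psi_t|\le|v_i^\top(x_t-g_t)|+|\sqrt{q_{t,i}}-1|\,|\psi_t|\le\sqrt{\ell_{t,i}}\,(1+|\psi_t|).
\end{align*}
If $\ell_{t,i}=1$, then $|v_i^\top x_t-\psi_t|=O(L)$ by Eq.~\eqref{eq:bounded}. In both cases the difference is $O(L)\sqrt{\ell_{t,i}}$. By Eq.~\eqref{eq:loss}, $\|\sqrt T\,X^\top v_i-\psi\|_2=O(L^2)$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constants in Lemma~\ref{lem:converge} do not depend on $c_0$, and $L^2/\sqrt T=O(\epsilon\log^2(c_0)/\sqrt{c_0})$. For large $c_0$, the lemma therefore gives Eq.~\eqref{eq:goal}.

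In an iteration with $\|w\|_1\le2$ and $\|g\|_H^2\le2400L^2$, the conditional mean of $N_t$ is $O(nL^2)$ by Eq.~\eqref{eq:bounded}. The mean of $k$ is always $O(L\log T)$. By Markov's inequality, with probability $0.99$ such iterations have total Poisson count $\wt O(nT)$, and the values of $k$ sum to $\wt O(T)$. By Lemma~\ref{lem:cost}, the run then takes $\wt O((mn+n^\omega)T)$ time. Here $n$ is the rank of the original $V$, which is at most $d$.

Counting also failures of the preprocessing and of \textsc{Truncate}, the actual run returns a correct answer within this time with probability at least $0.9$. We abort a run that exceeds the time bound or meets an undefined operation. We test Eq.~\eqref{eq:goal} by computing $VX$ in $O(mdT)$ time, and restart until the test passes. The expected number of runs is $O(1)$.
\end{proof}

\section{Computing the truncation}\label{sec:truncate}

It remains to minimize the function $F$ of Eq.~\eqref{eq:prox}. This section proves the following.

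\begin{theorem}[Truncation]\label{thm:truncate}
Let $V\in\R^{m\times n}$ with $m\ge n$, and let $H\succ0$, $g\in\R^n$, $\tau\in(0,1/(2m)]$ and $\sigma,\zeta\in(0,1)$. With probability $1-\zeta$, we can compute $x$ with $\|x-x^*\|_H\le\sigma$ in time
\begin{align*}
(mn+n^\omega)\cdot\poly\log\big((2+\|g\|_H)/(\tau\sigma\zeta)\big).
\end{align*}
\end{theorem}

\subsection{Algorithm}

The algorithm calls the following routine, which we construct in Section~\ref{sec:regress}.

\begin{lemma}[Constant-factor regression]\label{lem:regress}
Let $B\in\R^{m\times n}$ have rank $n$, and let $\|c\|_\infty\le6$. There is a procedure \textsc{Regress}$(B,c)$ that runs in $\wt O(mn+n^\omega)$ time. If $\|Bx_\circ-c\|_\infty\le1$ for some $x_\circ$, then with probability at least $1/2$ its output $x$ satisfies $\|Bx-c\|_\infty\le3$.
\end{lemma}

Let $W:=\log(2(1+F(0))/\tau)\ge1$. Every $x$ with $F(x)\le F(0)$ satisfies $\|Vx\|_\infty\le W$. Let $m'$ be the least power of two with $m'\ge m+n$, and put $\mu^2:=2\log(20m')$. As before, $H=GG^\top$.

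\begin{algorithm}[ht]
\caption{Truncation by Box-constrained Newton Steps.}\label{alg:truncate}
\begin{algorithmic}[1]
\Procedure{Truncate}{$H,g$}\Comment{Theorem~\ref{thm:truncate}}
\State $x\gets0$
\For{$\Theta(W\mu^2\log((2+F(0))/(\sigma\zeta)))$ rounds}
\State Stack $G^\top$ and the rows $\sqrt{\tau\cosh(v_i^\top x)}\,v_i^\top$ into $E$\Comment{$E^\top E=\nabla^2F(x)$}
\State Draw a randomized Hadamard transform $\cW$; $E'\gets(\sqrt{m'}/\mu)\,\cW E$
\For{each $\rho>0$ with $\rho^2\in\{2^j:j\in\mathbb Z\}\cap[\sigma^2/(4W),F(0)]$}
\State Stack $E'$, $\rho V$ and the row $-(36/\rho)\nabla F(x)^\top$ into $B$; $c\gets(0,\dots,0,6)^\top$
\State $x_\rho\gets x+\frac{\rho}{324\mu^2}\,\textsc{Regress}(B,c)$
\EndFor
\State Replace $x$ by the point of least $F$ among $x$ and the $x_\rho$
\EndFor
\State\Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Each matrix $B$ has $O(m)$ rows and rank $n$, and is formed in $\wt O(mn)$ time. An evaluation of $F$ takes $O(mn)$ time. So Algorithm~\ref{alg:truncate} runs within the time stated in Theorem~\ref{thm:truncate}.

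\subsection{Analysis of One Iteration}

\begin{lemma}[Progress of a Newton round]\label{lem:newton}
If $\mathcal G:=F(x)-F(x^*)\ge\sigma^2/2$, then with probability at least $0.45$ one round decreases $F$ by $\Omega(\mathcal G/(W\mu^2))$.
\end{lemma}
\begin{proof}
Shifting the argument of $\cosh$ by at most $1$ changes its value by a factor of at most $e$. So whenever $\|V\Delta\|_\infty\le1$,
\begin{align}\label{eq:taylor}
\tfrac16\|E\Delta\|_2^2\le F(x+\Delta)-F(x)-\langle\nabla F(x),\Delta\rangle\le\tfrac32\|E\Delta\|_2^2 .
\end{align}
Let $\Delta_0=(x^*-x)/(2W)$ and $a=-\langle\nabla F(x),\Delta_0\rangle$. Then $\|V\Delta_0\|_\infty\le1$, and convexity gives $F(x+\Delta_0)-F(x)\le-\mathcal G/(2W)$. By Eq.~\eqref{eq:taylor},
\begin{align*}
a\ge\mathcal G/(2W)+\|E\Delta_0\|_2^2/6.
\end{align*}
Consider the grid value $\rho$ with $\mathcal G/(2W)<\rho^2\le\mathcal G/W$, so that $\rho^2\le2a$. The vector $\Delta_\circ=\rho\Delta_0/(6a)$ satisfies
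\begin{align*}
\|E\Delta_\circ\|_2^2\le\frac{\rho^2}{6a}\le1,\qquad\rho\|V\Delta_\circ\|_\infty\le\frac{\rho^2}{6a}\le1,\qquad-\frac{36}\rho\langle\nabla F(x),\Delta_\circ\rangle=6.
\end{align*}
By Part 3 of Fact~\ref{fact:sketch}, $\|E'\Delta_\circ\|_\infty\le1$ with probability at least $0.9$, and then $\|B\Delta_\circ-c\|_\infty\le1$. In that case, with probability at least $1/2$, the output $\Delta$ of \textsc{Regress} satisfies
\begin{align*}
\|E\Delta\|_2\le\mu\|E'\Delta\|_\infty\le3\mu,\qquad\rho\|V\Delta\|_\infty\le3,\qquad\langle\nabla F(x),\Delta\rangle\le-\rho/12.
\end{align*}
With $\theta=1/(324\mu^2)$, Eq.~\eqref{eq:taylor} applies to the step $\theta\rho\Delta$ and gives
\begin{align*}
F(x_\rho)-F(x)\le-\frac{\theta\rho^2}{12}+\frac{27}2\theta^2\rho^2\mu^2=-\frac{\theta\rho^2}{24}.
\end{align*}
The lemma follows from $\rho^2>\mathcal G/(2W)$.
\end{proof}

\subsection{The regression routine}\label{sec:regress}

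\begin{proof}[Proof of Lemma~\ref{lem:regress}]
{\bf Part 1: a basis with small entries.} Apply Lemma~\ref{lem:round} to $B$, and factor the resulting matrix as $G_1G_1^\top$. Draw a randomized Hadamard transform $\cW:\R^n\to\R^{n'}$ and compute $\Pi=G_1^{-\top}\cW^\top$. We use the matrix $\bar B=B\Pi$ only implicitly. By Lemma~\ref{lem:round} and Part 3 of Fact~\ref{fact:sketch}, with probability $0.98$ all of the following hold:
\begin{align*}
\max_{i,j}\bar B_{ij}^2\le\lambda^2:=32\log(400mn),\qquad\|\bar B\|^2\le4m,\qquad\|G_1^\top x\|_2\le\|Bx\|_\infty\ \ \forall x.
\end{align*}
We condition on this event. The vector $p_\circ=\cW G_1^\top x_\circ$ then has $\bar Bp_\circ=Bx_\circ$ and $\|p_\circ\|_2\le7$.

{\bf Part 2: the iteration.} Let $D=10(25+\log(2m))$, $J=\lceil60n'\lambda^2D^2\rceil$ and $\eta=D/J$. Start from $p_0=y_0=0\in\R^{n'}$, and write $z_t=\bar By_t-t\eta c$. For $t=0,\dots,J-1$, draw $i\in[m]$ with probability proportional to $\cosh z_{t,i}$, draw $j\in[n']$ uniformly, and set
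\begin{align*}
p_{t+1}=p_t-\eta\tanh(z_{t,i})\,\bar B^\top e_i,\qquad y_{t+1}=y_t+\eta n'p_{t,j}\,e_j.
\end{align*}
The output is $x=\Pi y_J/D$, so that $Bx-c=z_J/D$.

Let $\smax(z)=\log\sum_i2\cosh z_i\ge\|z\|_\infty$. Its gradient has $\ell_1$ norm at most $1$, and its second derivative in a direction $u$ is at most $\|u\|_\infty^2$. Define
\begin{align*}
\mathcal E_t:=\tfrac12\|p_t-p_\circ\|_2^2+\smax(z_t),\qquad r_t:=\nabla\smax(z_t).
\end{align*}
Given the past, $p_{t+1}-p_t$ has mean $-\eta\bar B^\top r_t$, and $z_{t+1}-z_t$ has mean $\eta(\bar Bp_t-c)$. Hence
\begin{align*}
\E[\mathcal E_{t+1}\mid\text{past}]-\mathcal E_t\le&~-\eta\langle r_t,\bar B(p_t-p_\circ)\rangle+\tfrac12\eta^2n'\lambda^2\\
&~+\eta\langle r_t,\bar Bp_t-c\rangle+\eta^2(n'\lambda^2\|p_t\|_2^2+36)\\
\le&~\eta+\eta^2n'\lambda^2(37+\|p_t\|_2^2)\\
\le&~\eta+\eta^2n'\lambda^2(135+4\mathcal E_t),
\end{align*}
where the first step is a second-order expansion, the second uses $\langle r_t,\bar Bp_\circ-c\rangle\le1$, and the third uses $\|p_t\|_2^2\le4\mathcal E_t+98$.

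We have $\mathcal E_0\le D/10$, $\eta n'\lambda^2\le1/(60D)$ and $135+4.8D\le6D$. By induction,
\begin{align*}
\E[\mathcal E_t]\le D/10+1.1\,t\eta\le1.2D\qquad\forall t\le J.
\end{align*}
Thus $\E\|Bx-c\|_\infty\le1.2$, and $\|Bx-c\|_\infty\le3$ with probability at least $0.6$. We also record that $\E\|p_t\|_2^2\le6D$.

{\bf Part 3: implementation.} We store the vector $\Pi y_t$, and a vector $\bar p_t\in\R^n$ with $p_t=\Pi^\top\bar p_t$. A step adds a multiple of one column of $\Pi$ to the first, and a multiple of one row of $B$ to the second. This takes $O(n)$ time, and so does computing any single coordinate of $p_t$ or $z_t$.

To draw $i$, suppose we have $\wh z$ with $\|\wh z-z_t\|_\infty\le1$. Propose $i$ with probability proportional to $\cosh\wh z_i$, and accept it with probability $\cosh z_{t,i}/(e\cosh\wh z_i)\in[e^{-2},1]$. Repeating until acceptance gives exactly the required distribution in $O(m)$ expected time.

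To obtain $\wh z$, preprocess $B$ by Lemma~\ref{lem:product}. Whenever a dyadic time interval $[s,s+k)$ is completed, query the vector $\Pi y_{s+k}-\Pi y_s$ with accuracy $\theta=1/\lceil\log_2(J+1)\rceil$. The interval $[0,t)$ is a disjoint union of at most $1/\theta$ completed dyadic intervals. Summing their answers and subtracting $t\eta c$ gives $\wh z$.

The increment $y_{t+1}-y_t$ is $\eta p_t$ plus a martingale difference whose conditional second moment is at most $\eta^2n'\|p_t\|_2^2$. Since $k\le J=\wt O(n)$ and $\eta\le1/n$,
\begin{align*}
\E\|\bar B(y_{s+k}-y_s)\|_2^2\le4m\cdot2\eta^2(k^2+kn')\cdot6D=\wt O(mk/n).
\end{align*}
So the time bound of Lemma~\ref{lem:product} for an interval of length $k$ has mean $\wt O(mk)$. There are at most $J/k$ such intervals and $O(\log J)$ lengths, so the total has mean $\wt O(mn)$.

Finally, we check that the queries may be treated as fixed. Call a query \emph{good} if it meets the accuracy and time bounds of Lemma~\ref{lem:product}. For any fixed sketches, the implementation has the transition law of Part 2 as long as all its queries have been good. We may therefore couple it with an exact copy of the process of Part 2, independent of the sketches, so that the two agree up to the first query that is not good. The exact copy makes at most $2J$ queries. With $\zeta=1/(200J)$, all of them are good with probability $0.99$.

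We stop and return $0$ if the time exceeds $100$ times the above bound on its mean, or if an operation is undefined. The overall success probability is at least $0.6-0.04>1/2$.
\end{proof}

\subsection{Convergence for multiple iterations}

\begin{proof}[Proof of Theorem~\ref{thm:truncate}]
The value $F(x)$ never increases. Let $\mathcal G'$ equal $F(x)-F(x^*)$ when this gap is at least $\sigma^2/2$, and $0$ otherwise. Initially $\mathcal G'\le F(0)$. By Lemma~\ref{lem:newton}, each round multiplies $\E[\mathcal G']$ by at most $1-\Omega(1/(W\mu^2))$. After the stated number of rounds, $\E[\mathcal G']\le\zeta\sigma^2/2$. So with probability $1-\zeta$ the gap is below $\sigma^2/2$. Since $\nabla^2F\succeq H$, this implies $\|x-x^*\|_H\le\sigma$.
\end{proof}

\appendix
\section*{Appendix}
\paragraph{Roadmap.} Appendix~\ref{app:prelim} proves the three preliminary lemmas. Appendix~\ref{app:consequences} proves Corollary~\ref{cor:additive} and gives the reduction from linear systems.

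\section{Proofs of Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
We may assume $v_i\ne0$. Put $\rho_i=\|v_i\|_2^2/\kappa\le1$ and $Y_i=\theta_i\xi_iv_iv_i^\top/\kappa$. Then
\begin{align*}
\log\E e^{Y_i}=\kappa y_i(e^{\theta_i\rho_i}-1)\frac{v_iv_i^\top}{\|v_i\|_2^2}\preceq y_i(e^{\theta_i}-1)v_iv_i^\top,
\end{align*}
where the first step is the Poisson moment generating function, and the second uses $e^{\theta\rho}-1\le\rho(e^\theta-1)$ for $\rho\in[0,1]$. Apply Part 2 of Fact~\ref{fact:matrix} to each $Y_i$ in turn, and then use monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We run the fixed-point iteration of \cite{CCLY19} with approximate leverage scores. Zero rows satisfy the last inequality trivially. For $v_i\neq0$ let $\chi_i(y)=v_i^\top C(y)^{-1}v_i$. The reciprocal $1/\chi_i(y)=\min\{x^\top C(y)x:v_i^\top x=1\}$ is positive and concave in $y$, so $\log\chi_i$ is convex.

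Start with $y^1_i=1/m$. Using Part 2 of Fact~\ref{fact:sketch} on $\diag(y^k)^{1/2}V$, compute $y^{k+1}$ with
\begin{align*}
y_i^k\chi_i(y^k)\le y_i^{k+1}\le2y_i^k\chi_i(y^k).
\end{align*}
Leverage scores are at most $1$ and sum to $n$, so $y_i^k\le2$ and $\|y^k\|_1\le2n$ for all $k$. Let $K=\lceil\log_2(2m)\rceil$, and let $\bar y$ be the average of $y^1,\dots,y^K$. By convexity,
\begin{align*}
\chi_i(\bar y)^K\le\prod_{k=1}^K\chi_i(y^k)\le y_i^{K+1}/y_i^1\le2m.
\end{align*}
Hence $\chi_i(\bar y)\le2$. Put $\pi_i=\bar y_i/(2\|\bar y\|_1)+1/(2m)$. Then $\pi\ge\bar y/(4n)$, so $\chi_i(\pi)\le8n$. One more use of Fact~\ref{fact:sketch} gives $H_1$ with $H_1\preceq C(\pi)\preceq2H_1$, and thus $v_i^\top H_1^{-1}v_i\le16n$. We give each of the $K+1$ calls failure probability $0.01/(K+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Store the product of $B$ with a Gaussian matrix that has $O(\log(2/\zeta))$ rows. Also store $\Sigma_kB$ for independent count sketches $\Sigma_k$, one for every power of two $k\le m$. This takes $\wt O(mn)$ time.

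Given $x$, the Gaussian sketch yields $N\in[\|Bx\|_2^2,2\|Bx\|_2^2]$ with probability $1-\zeta/2$, by Part 2 of Fact~\ref{fact:prob}. Let $k$ be the least power of two with $k\ge\max\{1,N/\theta^2\}$. If $k\le m$, we decode $(\Sigma_kB)x$ by Part 4 of Fact~\ref{fact:sketch}, with failure probability $\zeta/2$. Otherwise we compute $Bx$ exactly. In both cases the time is $\wt O(m+kn)$.
\end{proof}

\section{Additive Error and Linear Systems}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
If $\delta\ge R$, output $0$. Otherwise let $\epsilon=\delta/R$. By the column selection of Section~\ref{sec:alg}, we may assume $n\le m$, so $d=n$.

The equations $u_i^\top Au_i=b_i$ can be solved exactly in $\wt O(\mathcal T)$ time, where $\mathcal T=m\min\{m,n^2\}^{\omega-1}$. If $m\ge n^2$, apply fast elimination \cite{IMH82} to the $m\times n^2$ system. If $m<n^2$, solve $\sum_j(u_i^\top u_j)^2y_j=b_i$ and return $\sum_jy_ju_ju_j^\top$. This $m\times m$ system is consistent, because its matrix is the Gram matrix of the measurement map and so has the same range.

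We use whichever of this method and Theorem~\ref{thm:main} has the smaller bound. The minimum of two numbers is at most their geometric mean, so the time is
\begin{align*}
\wt O\big(((mn+n^\omega)\mathcal T)^{1/2}\epsilon^{-1}\big).
\end{align*}
Since $\mathcal T\le m^2n^{2\omega-4}$ and $\mathcal T\le m^\omega\le m^3n^{\omega-3}$, we have $(mn+n^\omega)\mathcal T\le2m^3n^{2\omega-3}$. This gives the stated bound.
\end{proof}

The last lemma shows that lowering the $n^\omega$ term in Theorem~\ref{thm:informal} would give a faster solver for dense linear systems.

\begin{lemma}\label{lem:hard}
Let $B\in\R^{(n-1)\times(n-1)}$ be invertible, $c\in\R^{n-1}$ and $\theta>0$. One instance of Problem~\ref{prob:main} with $m=n$ and $\epsilon=1/2$, plus $O(n^2)$ operations, yields $x$ with $\|Bx-c\|_\infty\le2\theta$.
\end{lemma}
\begin{proof}
For $i<n$, let $u_i^\top$ be the $i$-th row of $[B,\,-c]$ and let $b_i=\theta^2$. Let $u_n=e_n$ and $b_n=1$. These vectors are linearly independent, so some positive definite $A_\star$ has these measurements. Given a solution $A\succeq0$, define $x$ by $(x^\top,1)^\top=Ae_n/A_{nn}$. By the Cauchy--Schwarz inequality,
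\begin{align*}
|(Bx-c)_i|=|u_i^\top Ae_n|/A_{nn}\le(u_i^\top Au_i/A_{nn})^{1/2}\le\sqrt3\,\theta
\end{align*}
for every $i<n$.
\end{proof}

\end{document}
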